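\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathbb{I}}
\DeclareMathOperator{\Av}{Av}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Universal consistency without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk showed in 2006 that an on-line prediction algorithm can compete with all
continuous prediction rules, provided the data and the observations stay in
compact subsets of locally compact metric spaces. He asked whether local
compactness of the data space can be weakened, and warned that staying in a
compact set might then be the wrong requirement.

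We show that local compactness can be dropped for both spaces, and we find the
exact requirement on the data. Call a sequence \emph{sublinearly compact} if,
in every open cover of the data space, $o(N)$ sets suffice to cover its first
$N$ terms. For every continuous compact-type loss function of the prediction and
the observation, one algorithm competes with all continuous rules on all
sublinearly compact data sequences. Unless the game is trivial, no algorithm
can do so on any other data sequence, even one that is known in advance.

We also examine the two other compactness assumptions of Vovk's theorem. Under
a growth condition on the loss, the observations need only be uniformly
integrable on average, and for power losses this cannot be improved. The
assumption that the loss is compact-type can be omitted from his theorem for
convex games precisely when the observation space is locally compact.
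\end{abstract}

\section{Introduction}

An on-line prediction algorithm is universally consistent if, in the long run,
its average loss is no worse than that of any continuous prediction rule. No
stochastic assumptions are made, but some restriction on the data is
unavoidable, since nothing can be learned when every datum is far from all the
others. Theorems 1 and 2 of \cite{vovk-psd} establish universal consistency
under three assumptions of a topological nature:
\begin{description}
\item[The spaces] of data and observations are locally compact metric spaces.
\item[The sequences] of data and observations have compact closures.
\item[The loss function] is compact-type, i.e., becomes large when the
prediction leaves a large compact set.
\end{description}
The first open question in \cite[Section 8]{vovk-psd} is whether local
compactness of the data space can be relaxed. The proofs there depend on it in
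an essential way: they restart an algorithm for compact spaces on larger and
larger compact sets, and local compactness is what makes the restarts stop.

This paper determines how much of each assumption is needed.
Section~\ref{sec:results} states the results and compares them with earlier
work. The main ones are Theorems \ref{thm:main} and \ref{thm:converse}, which
together characterize the data sequences on which it is possible to compete
with all continuous rules. Section~\ref{sec:tools} develops the tools, and
Section~\ref{sec:positive} uses them to construct the algorithms.
Section~\ref{sec:negative} contains the matching strategies for Reality, and
Section~\ref{sec:type} deals with the assumption on the loss function.

\section{Universal consistency}\label{sec:results}

We use the following perfect-information protocol of \cite{vovk-psd}.

\bigskip
\noindent\textsc{On-line prediction}\nopagebreak
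\begin{tabbing}
\qquad\=\kill
In each round $n=1,2,\dots$:\\
\> Reality reveals a datum $x_n\in\X$;\\
\> Predictor chooses a prediction $\gamma_n\in\Gamma$;\\
\> Reality reveals an observation $y_n\in\Y$;\\
\> Predictor loses $\lambda(\gamma_n,y_n)$.
\end{tabbing}

Throughout, $\X$ and $\Y$ are arbitrary non-empty metric spaces, not
necessarily separable or complete; $\Gamma$ is a non-empty separable metrizable
space; and $\lambda:\Gamma\times\Y\to\R$ is continuous. Loss functions that also
depend on the datum are covered by Corollary~\ref{cor:vovk}. The game is
\emph{convex} if $\Gamma$ is a convex subset of a topological vector space and
$\lambda(\cdot,y)$ is convex for each $y$. The loss function is
\emph{compact-type} if for every compact $B\subseteq\Y$ and every $M\in\R$ there
is a compact $C\subseteq\Gamma$ such that $\lambda>M$ on
$(\Gamma\setminus C)\times B$. A sequence is \emph{precompact} if the set of its
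terms has compact closure.

For a real sequence $(a_n)$ put
\[
  \Av(a_n):=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N a_n .
\]
The predictions made in a play are \emph{competitive} if
\begin{equation}\label{eq:det}
  \Av\bigl(\lambda(\gamma_n,y_n)-\lambda(D(x_n),y_n)\bigr)\le0
\end{equation}
for every continuous \emph{prediction rule} $D:\X\to\Gamma$.

Let $\PP(\Gamma)$ be the space of Borel probability measures on $\Gamma$ with
the topology of weak convergence. A \emph{randomized} algorithm outputs
$p_n\in\PP(\Gamma)$ in place of $\gamma_n$. Its predictions in a play
$x_1,p_1,y_1,x_2,\dots$ are \emph{competitive} if, for every continuous
\emph{randomized rule} $D:\X\to\PP(\Gamma)$,
\begin{equation}\label{eq:rand}
  \Av\bigl(\lambda(g_n,y_n)-\lambda(d_n,y_n)\bigr)\le0\quad\text{a.s.},
\end{equation}
where all $g_n\sim p_n$ and $d_n\sim D(x_n)$ are drawn independently. In this
language, an algorithm is universally consistent in the sense of
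\cite{vovk-psd} if it is competitive whenever the data and the observations are
both precompact.

\subsection*{Sublinearly compact sequences}

Write $A_N:=\{x_1,\dots,x_N\}$. This is a set, so a repeated datum is counted
once. We call $(x_n)$ \emph{sublinearly compact} if, for every open cover of
$\X$, the least number of its members needed to cover $A_N$ is $o(N)$. For a
precompact sequence this number is bounded.

We denote all metrics by $\rho$ and the open ball with center $x$ and radius $t$
by $O(x,t)$. A \emph{data ball} is a ball $O(x_i,1/j)$, where $i$ and $j$ are
positive integers.

\begin{proposition}\label{prop:equiv}
The following properties of a data sequence are equivalent.
\begin{enumerate}
\item[(a)] It is sublinearly compact.
\item[(b)] $|A_N\cap S|=o(N)$ for every closed discrete set $S\subseteq\X$.
\item[(c)] For every open cover of $\X$ and every $\epsilon>0$ there are finitely
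many data balls, each contained in a member of the cover, whose union $W$
satisfies $|A_N\setminus W|\le\epsilon N$ for all large $N$.
\end{enumerate}
They follow from the next property, and are equivalent to it if $\X$ is
complete.
\begin{enumerate}
\item[(d)] For every $\epsilon>0$ there is a compact $K\subseteq\X$ with
$|A_N\setminus K|\le\epsilon N$ for all large $N$.
\end{enumerate}
\end{proposition}

By (d), every sequence in a Euclidean space with
$\Av(\ln(1+\|x_n\|))<\infty$ is sublinearly compact. So is almost every path of
a stationary ergodic process in a complete separable metric space, by Ulam's and
Birkhoff's theorems. Even independent Gaussian data, by contrast, are almost
surely not precompact. By (b), the property survives arbitrary changes to the
data in a set of rounds of density zero.

The data may also spend almost all of their time outside any given compact set.
An example is the sequence $1,2,2,3,3,3,\dots$, for which $|A_N|=o(N)$. For
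another, take simple random walk on $\mathbb{Z}^d$. Here $|A_N|/N$ tends almost
surely to the probability of never returning to the origin
\cite[Section 4]{spitzer}, so the path is sublinearly compact for $d\le2$ and not
for $d\ge3$.

\subsection*{The exact condition on the data}

\begin{theorem}\label{thm:main}
Let $\lambda$ be compact-type. There is a randomized algorithm that is
competitive in every play with sublinearly compact data and precompact
observations. If the game is convex, there is also a deterministic algorithm
with this property.
\end{theorem}

The competing rules need not be bounded or uniformly continuous. Restricting
the theorem to precompact data already answers the question from
\cite{vovk-psd}.

\begin{corollary}\label{cor:vovk}
Theorems 1 and 2 of \cite{vovk-psd} hold for arbitrary metric spaces $\X$ and
$\Y$. That is, let $\Gamma$ be metrizable, and let $\lambda(x,\gamma,y)$ be
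continuous and compact-type, with $(x,y)$ in the role of $y$. Then there is a
universally consistent randomized algorithm and, if the game is convex, a
universally consistent deterministic algorithm.
\end{corollary}

A game is \emph{trivial} if one prediction minimizes $\lambda(\cdot,y)$ for all
$y$ at once. Always making that prediction is competitive on any data. In all
other games Theorem~\ref{thm:main} has a converse.

\begin{theorem}\label{thm:converse}
Let $\lambda$ be compact-type and the game be non-trivial. There is a finite set
$\Y_0\subseteq\Y$ with the following property. For every data sequence that is
not sublinearly compact and every randomized algorithm, Reality can choose
observations in $\Y_0$ so that, for some continuous randomized rule,
\eqref{eq:rand} fails with probability one. If the game is convex, the same
holds for deterministic algorithms, deterministic rules, and \eqref{eq:det}.
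\end{theorem}

The algorithm in Theorem~\ref{thm:converse} may be designed for the given data
sequence. So, if any algorithm is competitive on a data sequence for all
precompact observations, then so is the algorithm of Theorem~\ref{thm:main}. The
class of such sequences is the same for all non-trivial compact-type games and
depends only on the topology of $\X$.

\begin{remark}
Two natural extensions of Theorem~\ref{thm:main} are false. Let
$\Gamma=\Y=[0,1]$, and let Reality choose $y_n\in\{0,1\}$ with
$|y_n-\gamma_n|\ge1/2$. First, $\X$ cannot be an arbitrary compact Hausdorff
space. Take the Stone--\v{C}ech compactification of the positive integers,
$x_n=n$, and the loss $|y-\gamma|$. Second, when the data are not precompact the
loss cannot depend on them arbitrarily. Take $\X=\R$, the loss
$|x|\,|y-\gamma|$, and $x_n=n$ if $n$ is a power of $2$, $x_n=0$ otherwise. In
both cases some continuous rule loses nothing, whereas Predictor's total loss is
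at least $N/2$ for infinitely many $N$.
\end{remark}

\subsection*{Observations that are not precompact}

Given a function $v:\Y\to[0,\infty)$, we call the observations
\emph{$v$-tight} if for every $\epsilon>0$ there is a compact $B\subseteq\Y$
with
\[
  \Av\bigl((1+v(y_n))\,\II\{y_n\notin B\}\bigr)\le\epsilon .
\]

\begin{theorem}\label{thm:tight}
Let $\lambda$ be compact-type and satisfy
$0\le\lambda(\gamma,y)\le u(\gamma)+v(y)$, where $u$ and $v$ are continuous and
non-negative. Then Theorem~\ref{thm:main} holds with ``$v$-tight'' in place of
``precompact''.
\end{theorem}

For the usual regression losses this gives the weakest possible condition on
the magnitudes of the observations.

\begin{proposition}\label{prop:power}
Let $\Gamma=\Y=\R^L$ and $\lambda(\gamma,y)=\|y-\gamma\|^q$, where $q\ge1$. Some
deterministic algorithm is competitive whenever the data are sublinearly compact
and the numbers $b_n=\|y_n\|$ satisfy
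\begin{equation}\label{eq:EI}
  \lim_{R\to\infty}\Av\bigl(b_n^q\,\II\{b_n>R\}\bigr)=0 .
\end{equation}
Conversely, suppose that $\X$ is not compact and that $b_n\ge0$ violate
\eqref{eq:EI}. Then there is a sublinearly compact data sequence on which every
deterministic algorithm fails to be competitive for some observations with
$\|y_n\|=b_n$.
\end{proposition}

\subsection*{Loss functions that are not compact-type}

Corollary~\ref{cor:vovk} drops local compactness and keeps the assumption on the
loss. One can also do the opposite, but one cannot drop both.

\begin{theorem}\label{thm:type}
The following properties of a metric space $\Y$ are equivalent.
\begin{enumerate}
\item[(a)] $\Y$ is locally compact.
\item[(b)] Every convex game with observation space $\Y$, whether compact-type or
not, has a deterministic algorithm that is competitive whenever the data and the
observations are precompact.
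\end{enumerate}
\end{theorem}

\subsection*{Continuity, measurability, and optimistically universal learning}

A special case of Corollary~\ref{cor:vovk} was known. A remark in
\cite[Section 2]{vovk-rkhs} treats precompact data in a separable metric space,
for the square loss and real observations with a known bound. Kulkarni, Posner,
and Sandilya \cite{kps} allow arbitrary data in a totally bounded set, but their
observations are generated stochastically with a continuous regression function.
In \cite{vovk-markov} the loss is bounded and the benchmark rules see the datum
through one of a fixed sequence of finite quantizers; our experts extend the
elementary rules of that paper. Theorems 3 and 4 of \cite{vovk-stationary}
extend universal consistency to rules that depend continuously on the infinite
past, again for locally compact spaces. Theorem~\ref{thm:main} with the
metrizable data space $(\X\times\Y)^\infty\times\X$ gives these two results for
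all metric spaces.

The aim of finding one algorithm that succeeds whenever any algorithm does is
Hanneke's \emph{optimistically universal learning} \cite{hanneke}. There the
data form a stochastic process and the benchmark is a fixed measurable rule. The
decisive condition, introduced in \cite{hanneke}, is that for each countable
measurable partition the process almost surely visits $o(N)$ cells. Its
sufficiency was proved by Blanchard \cite{blanchard} for noiseless observations
and by Blanchard and Jaillet \cite{bj} for adversarial ones, for powers of a
metric loss and under a condition on the observation space. Sublinear
compactness is the analogue of Hanneke's condition with open covers in place of
measurable partitions. Condition \eqref{eq:EI} is the empirical integrability
of~\cite{bj}.

Those results do not imply ours. For an individual sequence Hanneke's condition
reduces to $|A_N|=o(N)$, since every datum can be given its own cell. It
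therefore excludes every sequence of distinct points of $[0,1]$. Hanneke and
Wang \cite{hw} treat general classes of binary rules, but their benchmark
consists of all label sequences whose finite prefixes fit the class. Under that
convention continuity would impose no constraint.

The closest precursor of our method is due to Blanchard, Hanneke, and Jaillet
\cite{bhj}. They show that Hanneke's condition amounts to continuity of the
upper frequencies once repeated data are deleted, and they combine a countable
family of rules with separate learners for frequently repeated points.
Proposition~\ref{prop:equiv} and the one-point cells used below are topological
counterparts of these two ideas. Merging countably many experts by restarts is a
standard device, used in this context in \cite{hanneke,bhj}. Replacing remote
predictions by a fixed one is taken from \cite{vovk-psd}.

\section{Covers and experts}\label{sec:tools}

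\subsection*{Proof of Proposition \ref{prop:equiv}}

Assume (a), and let $S\ne\emptyset$ be closed and discrete. The sets
$(\X\setminus S)\cup\{s\}$, $s\in S$, form an open cover, and at least
$|A_N\cap S|$ of them are needed to cover $A_N$. This gives (b).

Assume (b), and fix an open cover and $\epsilon>0$. List as $O_1,O_2,\dots$ the
data balls that are contained in a member of the cover. They cover the closure
$A$ of $\{x_1,x_2,\dots\}$. Indeed, for $z\in A$ choose $j$ such that $O(z,2/j)$
lies in a member of the cover, and then $i$ with $\rho(x_i,z)<1/j$; we get
$z\in O(x_i,1/j)\subseteq O(z,2/j)$.

Put $W_k:=O_1\cup\dots\cup O_k$. If no $W_k$ satisfies (c), there are
$N_1<N_2<\cdots$ with $|A_{N_k}\setminus W_k|>\epsilon N_k$. Let
\[
  S:=\bigcup_{k=1}^\infty (A_{N_k}\setminus W_k).
\]
The open set $W_k$ can meet only the first $k-1$ terms of this union, and the
open set $\X\setminus A$ meets none. Every point of $\X$ thus has a neighborhood
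containing only finitely many points of $S$, so $S$ is closed and discrete. But
$|A_{N_k}\cap S|>\epsilon N_k$ for all $k$, contrary to (b). This proves (c).

Under (c), $A_N$ is covered by $\epsilon N+O(1)$ members of the cover for each
$\epsilon>0$, which is (a).

Property (d) implies (b) because a closed discrete set has finite intersection
with a compact set. Finally, let $\X$ be complete and assume (c). For each
$m\ge1$ apply it to the cover by all balls of radius $1/m$. We obtain a finite
union $W^m$ of sets of diameter at most $2/m$ with
$|A_N\setminus W^m|\le\epsilon2^{-m}N$ for large $N$. After finitely many points
are added to $W^m$, this holds for all $N$. The intersection $K$ of the closures
of the sets $W^m$ is closed and totally bounded, hence compact, and
$|A_N\setminus K|\le\epsilon N$. \qed

\subsection*{Experts}

Fix a countable dense set $\Gamma^*\subseteq\Gamma$ and a point
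$\gamma_0\in\Gamma^*$. For a positive integer $M$ define the truncated loss
\[
  \lambda_M:=\max(-M,\min(\lambda,M)).
\]
A measure in the first argument of a loss function stands for integration with
respect to that measure. We will often use the fact that
$a\mapsto\max_{y\in B}f(a,y)$ is continuous when $f$ is continuous and $B$ is
non-empty and compact. In particular, for such $B\subseteq\Y$ and $\epsilon>0$,
the sets
\begin{equation}\label{eq:V}
  V_g:=\Bigl\{\gamma\in\Gamma:\
  \max_{y\in B}|\lambda(g,y)-\lambda(\gamma,y)|<\epsilon\Bigr\}
\end{equation}
are open, and $\gamma\in V_g$ for all $g$ close enough to $\gamma$. Hence the
sets $V_g$ with $g\in\Gamma^*$ cover $\Gamma$.

We need one result from prediction with expert advice
\cite[Theorem 2.3]{cbl}. Suppose there are $m$ alternatives with losses in
$[0,1]$. The exponential weights algorithm with learning rate
$\sqrt{8(\ln m)/t}$ in round $t$ has, after any number $T$ of rounds, a total
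weighted loss that exceeds the total loss of the best alternative by at most
$\sqrt{2T\ln m}+\sqrt{(\ln m)/8}$. We call this algorithm Hedge. After rescaling,
for losses in $[-M,M]$ the excess is at most
\begin{equation}\label{eq:hedge}
  4M\sqrt{T\ln m}.
\end{equation}

An \emph{expert} is a triple $(I,F,M)$. Here $I=((i_1,j_1),\dots,(i_r,j_r))$ is
a non-empty finite list of pairs of positive integers, $F\subseteq\Gamma^*$ is a
finite set containing $\gamma_0$, and $M$ is a positive integer. In round $n$ the
expert outputs a probability measure $e_n$ on $F$, as follows. Before round
$n_0:=\max_s i_s$ it outputs the point mass $\delta_{\gamma_0}$. From round $n_0$
on, it knows the balls $O_s:=O(x_{i_s},1/j_s)$ and divides $\X$ into
\emph{cells}: the sets $O_s\setminus(O_1\cup\dots\cup O_{s-1})$, and the
one-point sets $\{x\}$ for $x\notin O_1\cup\dots\cup O_r$. Each cell has its own
copy of Hedge, with alternatives $g\in F$ and losses $\lambda_M(g,y_n)$. The copy
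is consulted and updated only when $x_n$ falls in its cell.

A ball is specified by the round in which its center appears. For this reason
there are only countably many experts, even if $\X$ is not separable.

\begin{lemma}\label{lem:expert}
Consider a play with sublinearly compact data. Let $B\subseteq\Y$ be non-empty
and compact, let $F$ and $M$ be as above, and let real numbers $\eta_n$ satisfy
\begin{equation}\label{eq:dom}
  \forall\gamma\in\Gamma\ \ \exists g\in F\ \ \forall n:\quad
  \lambda_M(g,y_n)\le\II\{y_n\in B\}\,\lambda_M(\gamma,y_n)+\eta_n .
\end{equation}
For every continuous randomized rule $D$ and every $\epsilon>0$ there is $I$ such
that the expert $(I,F,M)$ satisfies
\[
  \Av\bigl(\lambda_M(e_n,y_n)-\II\{y_n\in B\}\,\lambda_M(D(x_n),y_n)-\eta_n\bigr)
  \le\epsilon .
\]
\end{lemma}

\begin{proof}
We first check that $\Lambda(x,y):=\lambda_M(D(x),y)$ is continuous. Let
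$(x^j,y^j)\to(x,y)$. Let $h_J(\gamma)$ be the maximum of
$|\lambda_M(\gamma,y')-\lambda_M(\gamma,y)|$ over $y'$ in the compact set
$\{y\}\cup\{y^j:j\ge J\}$. The functions $h_J$ are continuous, bounded by $2M$,
and tend to $0$ pointwise. For $j\ge J$,
\[
  |\Lambda(x^j,y^j)-\Lambda(x,y)|
  \le\int h_J\,\mathrm{d}D(x^j)+|\Lambda(x^j,y)-\Lambda(x,y)| .
\]
By weak convergence the right-hand side tends to $\int h_J\,\mathrm{d}D(x)$ as
$j\to\infty$, and this integral tends to $0$ as $J\to\infty$.

It follows that the sets
\[
  U_z:=\Bigl\{x\in\X:\ \max_{y\in B}|\Lambda(x,y)-\Lambda(z,y)|<\epsilon/2\Bigr\},
  \qquad z\in\X,
\]
form an open cover. Choose $\theta>0$ with $4M\sqrt{\theta\ln|F|}\le\epsilon/2$.
Let $I$ list the data balls provided by Proposition~\ref{prop:equiv}(c) for this
cover and $\theta$, and let $r$ be their number. Every cell lies in some $U_z$.
For large $N$, at most $r+\theta N$ cells are visited in the first $N$ rounds.

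Take a cell contained in $U_z$, and let $T$ be the set of rounds $n\in[n_0,N]$ in
which it is visited. By \eqref{eq:dom}, for every $\gamma$,
\[
  \min_{g\in F}\sum_{n\in T}\lambda_M(g,y_n)
  \le\sum_{n\in T}\bigl(\II\{y_n\in B\}\,\lambda_M(\gamma,y_n)+\eta_n\bigr).
\]
Integrating over $\gamma$ with respect to $D(z)$ and using $x_n\in U_z$, we get
\[
  \min_{g\in F}\sum_{n\in T}\lambda_M(g,y_n)
  \le\sum_{n\in T}\bigl(\II\{y_n\in B\}\,\Lambda(x_n,y_n)+\eta_n+\epsilon/2\bigr).
\]
By \eqref{eq:hedge}, $\sum_{n\in T}\lambda_M(e_n,y_n)$ exceeds the left-hand side
by at most $4M\sqrt{|T|\ln|F|}$. By the Cauchy--Schwarz inequality, these
excesses add up over the visited cells to at most
\[
  4M\sqrt{(r+\theta N)N\ln|F|}\le\epsilon N/2+o(N).
\]
The rounds before $n_0$ contribute a constant.
\end{proof}

\subsection*{Merging the experts}

The loss is unbounded and Predictor does not know where the observations will
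lie, so following an expert even once can be ruinous. We therefore control which
experts may be followed.

Split the rounds into consecutive blocks, the $k$th of length $k^3$. Let $k(n)$
be the number of the block containing round $n$, so that $k(n)\to\infty$ and
$k(n)=O(n^{1/4})$. An \emph{admission rule} selects, at the start of block $k$
and on the basis of the earlier rounds, a set $G_k\subseteq\Gamma^*$ containing
$\gamma_0$. Enumerate the experts so that the first one has $F=\{\gamma_0\}$.

The \emph{master algorithm} for an admission rule starts a fresh copy of Hedge in
each block $k$. Its alternatives are those of the first $k$ experts that have
$F\subseteq G_k$, and their losses are $\lambda_k(e_n,y_n)$. The experts
themselves are simulated from round $1$ and are never restarted. The output $p_n$
is the mixture of the measures $e_n$ with Hedge's weights. It is supported by a
finite subset of $G_{k(n)}$. In a convex game, the \emph{deterministic version}
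of the master algorithm outputs the barycenter $\gamma_n$ of $p_n$.

\begin{lemma}\label{lem:master}
If an expert $(I,F,M)$ has $F\subseteq G_k$ for all large $k$, then
\[
  \Av\bigl(\lambda_{k(n)}(p_n,y_n)-\lambda_{k(n)}(e_n,y_n)\bigr)\le0 .
\]
\end{lemma}

\begin{proof}
The expert is an alternative in all but finitely many blocks. By
\eqref{eq:hedge}, the sum of the first $N$ differences is at most
\[
  O(1)+\sum_{k\le k(N)}4k\sqrt{k^3\ln k}=O\bigl(N^{7/8}\sqrt{\ln N}\bigr).
  \qedhere
\]
\end{proof}

The next lemma removes the truncation. Let $\tau_n$ be the maximum of
$(\lambda(g,y_n)-k(n))^+$ over $g$ in the support of $p_n$.

\begin{lemma}\label{lem:finish}
Suppose that a play of the master algorithm has the following properties:
\begin{enumerate}
\item[(i)] $\Av(\tau_n)=0$;
\item[(ii)] for every continuous randomized rule $D$ and every $\epsilon>0$ there
is $M$ such that $\lambda(\gamma,y_n)\ge-M$ for all $\gamma$ and $n$, and
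\[
  \Av\bigl(\lambda_{k(n)}(p_n,y_n)-\lambda_M(D(x_n),y_n)\bigr)\le\epsilon .
\]
\end{enumerate}
Then the predictions $p_n$ are competitive. In a convex game, so are their
barycenters.
\end{lemma}

\begin{proof}
Fix $D$ and $\epsilon$, and take $M$ from (ii). Almost surely,
\[
  \lambda(g_n,y_n)-\lambda(d_n,y_n)\le Z_n+\tau_n,
  \quad\text{where }
  Z_n:=\lambda_{k(n)}(g_n,y_n)-\lambda_M(d_n,y_n).
\]
The $Z_n$ are independent and $|Z_n|\le k(n)+M$, so
$\sum_n n^{-2}\operatorname{Var}Z_n<\infty$. Kolmogorov's strong law of large
numbers and (ii) give $\Av(Z_n)=\Av(\mathbb{E}Z_n)\le\epsilon$ almost surely.
Using (i) and letting $\epsilon\to0$ along a sequence, we obtain \eqref{eq:rand}.

In a convex game,
$\lambda(\gamma_n,y_n)\le\lambda(p_n,y_n)\le\lambda_{k(n)}(p_n,y_n)+\tau_n$. For
a continuous $D:\X\to\Gamma$, apply (ii) to the continuous randomized rule
$x\mapsto\delta_{D(x)}$. Since $\lambda_M(D(x_n),y_n)\le\lambda(D(x_n),y_n)$,
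this gives \eqref{eq:det}.
\end{proof}

\section{Strategies for Predictor}\label{sec:positive}

\subsection*{Proof of Theorem \ref{thm:main}}

We admit a prediction once it has done as well as $\gamma_0$ on some
observation:
\[
  G_k:=\{\gamma_0\}\cup\bigl\{g\in\Gamma^*:\
  \lambda(g,y_n)\le\lambda(\gamma_0,y_n)\text{ for some $n$ before block $k$}\bigr\}.
\]
These sets increase with $k$; let $G$ be their union. We verify the conditions of
Lemma~\ref{lem:finish} for a play with sublinearly compact data and precompact
observations.

Let $B$ be the closure of $\{y_1,y_2,\dots\}$, and put
$M_0:=\max_{y\in B}\lambda(\gamma_0,y)$. Choose a compact $C\subseteq\Gamma$ with
$\lambda>M_0$ on $(\Gamma\setminus C)\times B$. Every $g\in G$ has loss at most
$M_0$ at some point of $B$. Hence $G\subseteq C$, although the algorithm knows
neither $B$ nor $C$.

Choose a positive integer $M\ge\max_{C\times B}|\lambda|$. Then $|M_0|\le M$, and
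so $\lambda\ge-M$ on $\Gamma\times B$. Moreover,
\begin{equation}\label{eq:notrunc}
  \lambda_k=\lambda_M=\lambda\quad\text{on }C\times B\quad\text{for all }k\ge M.
\end{equation}
In particular, $\tau_n=0$ for large $n$, which gives (i).

Fix $\epsilon>0$. Choose a finite $F'\subseteq\Gamma^*$ such that the sets
\eqref{eq:V} with $g\in F'$ cover $C$, and put $F:=(F'\cap G)\cup\{\gamma_0\}$.
Then \eqref{eq:dom} holds with $\eta_n=\epsilon$, as we see by considering three
cases.
\begin{itemize}
\item If $\gamma\notin C$, then
$\lambda_M(\gamma_0,y_n)\le M_0\le\lambda_M(\gamma,y_n)$ for all $n$.
\item If $\gamma\in C\cap V_g$ with $g\in F'\cap G$, then
$\lambda(g,y_n)<\lambda(\gamma,y_n)+\epsilon$ for all $n$.
\item If $\gamma\in C\cap V_g$ with $g\in F'\setminus G$, then $g$ is never
admitted, and so
$\lambda(\gamma_0,y_n)<\lambda(g,y_n)<\lambda(\gamma,y_n)+\epsilon$ for all $n$.
\end{itemize}
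In the last two cases \eqref{eq:notrunc} lets us replace $\lambda$ by $\lambda_M$
at both ends of the inequality.

For a continuous randomized rule $D$, Lemma~\ref{lem:expert} now provides an
expert $(I,F,M)$ with
\[
  \Av\bigl(\lambda_M(e_n,y_n)-\lambda_M(D(x_n),y_n)\bigr)\le2\epsilon .
\]
As $F$ is a finite subset of $G$, Lemma~\ref{lem:master} applies to this expert.
By \eqref{eq:notrunc}, $\lambda_{k(n)}(e_n,y_n)=\lambda_M(e_n,y_n)$ for large
$n$. Adding the two bounds gives (ii) with $2\epsilon$ in place of $\epsilon$.
\qed

\subsection*{Proof of Corollary \ref{cor:vovk}}

For fixed $x$ and $y$, the sets $\{\gamma:\lambda(x,\gamma,y)\le m\}$,
$m=1,2,\dots$, are compact and cover $\Gamma$. Hence $\Gamma$ is separable. Apply
Theorem~\ref{thm:main} with the observation space $\X\times\Y$ and the
compact-type loss $(\gamma,(x,y))\mapsto\lambda(x,\gamma,y)$, passing
$(x_n,y_n)$ to the algorithm as the $n$th observation. If $(x_n)$ and $(y_n)$ are
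precompact, the data are sublinearly compact and the new observations are
precompact. \qed

\subsection*{Proof of Theorem \ref{thm:tight}}

This time we use
\begin{equation}\label{eq:Gu}
  G_k:=\{\gamma_0\}\cup\{g\in\Gamma^*:\ u(g)\le k/2\},
\end{equation}
so that Lemma~\ref{lem:master} applies to every expert. For large $n$ we have
$\tau_n\le(v(y_n)-k(n)/2)^+$. Since $v$ is bounded on each compact
$B\subseteq\Y$, it follows that $\tau_n\le v(y_n)\II\{y_n\notin B\}$ for large
$n$. Thus $v$-tightness gives (i).

To prove (ii), fix $D$ and $\epsilon>0$. We use $v$-tightness twice. First choose
a non-empty compact $B_1\subseteq\Y$ such that
\[
  \xi_n:=(u(\gamma_0)+v(y_n))\,\II\{y_n\notin B_1\}
  \quad\text{satisfies}\quad\Av(\xi_n)\le\epsilon .
\]
Put $M_0:=\max_{y\in B_1}\lambda(\gamma_0,y)$, and choose a compact
$C\subseteq\Gamma$ with $\lambda>M_0$ on $(\Gamma\setminus C)\times B_1$; it
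contains $\gamma_0$. Put $a:=1+\max_Cu$. Next choose a compact $B\supseteq B_1$
such that
\[
  \zeta_n:=(a+v(y_n))\,\II\{y_n\notin B\}
  \quad\text{satisfies}\quad\Av(\zeta_n)\le\epsilon ,
\]
and an integer $M\ge a+\max_Bv$. The sets \eqref{eq:V} for this $B$, with
$g\in\Gamma^*$ and $u(g)<a$, cover $C$. Let $F$ consist of $\gamma_0$ and the
indices $g$ of a finite subcover. Then $\lambda_M=\lambda$ on
$(C\cup F)\times B$, and $M_0\le M$.

Condition \eqref{eq:dom} holds with $\eta_n:=\epsilon+\xi_n+\zeta_n$. To see
this, recall that $0\le\lambda_M\le\lambda$. If $\gamma\notin C$, take
$g=\gamma_0$: its loss is at most $M_0\le\lambda_M(\gamma,y_n)$ when $y_n\in B_1$
and at most $\xi_n$ otherwise. If $\gamma\in C$, take $g\in F$ with
$\gamma\in V_g$: its loss is at most $\lambda_M(\gamma,y_n)+\epsilon$ when
$y_n\in B$ and at most $\zeta_n$ otherwise.

Lemma~\ref{lem:expert} therefore gives an expert with
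\[
  \Av\bigl(\lambda_M(e_n,y_n)-\lambda_M(D(x_n),y_n)\bigr)\le4\epsilon .
\]
We also have
$\lambda_{k(n)}(e_n,y_n)\le\lambda(e_n,y_n)\le\lambda_M(e_n,y_n)+\zeta_n$.
Lemma~\ref{lem:master} now yields (ii) with $5\epsilon$ in place of $\epsilon$,
and Lemma~\ref{lem:finish} completes the proof. \qed

\section{Strategies for Reality}\label{sec:negative}

\subsection*{Proof of Theorem \ref{thm:converse}}

A continuous rule can be prescribed freely on a closed discrete set, so it is
easy to make Predictor fall behind there. We must also stop him from catching up
at the other data, where continuity constrains the rule. We do this by confining
the rule's transitions to a region that the data seldom visit.

Since $\lambda$ is compact-type, each $\lambda(\cdot,y)$ has a non-empty compact
set of minimizers. The game being non-trivial, these sets have empty
intersection. Hence finitely many of them, corresponding to some
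$\Y_0=\{y^1,\dots,y^m\}$, already have empty intersection. Choose a minimizer
$\gamma^i$ for each $y^i$, and define the excess loss
\[
  \ell(\gamma,y^i):=\lambda(\gamma,y^i)-\lambda(\gamma^i,y^i)\ge0 .
\]
Replacing $\lambda$ by $\ell$ does not change the differences in \eqref{eq:det}
and \eqref{eq:rand}. The function $\max_i\ell(\cdot,y^i)$ is continuous,
positive, and greater than $1$ outside a compact set, so it is bounded below by
some $\beta>0$. Put $\ell':=\min(\ell,\beta)$. Then
$\sum_i\ell'(\gamma,y^i)\ge\beta$ for all $\gamma$, and therefore
\begin{equation}\label{eq:hit}
  \forall p\in\PP(\Gamma)\ \ \exists i:\quad\ell'(p,y^i)\ge\beta/m .
\end{equation}
Let $R$ be the maximum of $\ell$ on $H\times\Y_0$. Here $H$ is
$\{\gamma^1,\dots,\gamma^m\}$ in the randomized case, and the convex hull of this
set, which is compact, in the deterministic case.

By Proposition~\ref{prop:equiv}, there are a closed discrete set $S$ and $c>0$
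such that $|A_N\cap S|\ge cN$ for infinitely many $N$. We may assume that all
points of $S$ occur among the data, and list them without repetition as
$s_1,s_2,\dots$\,. Put
\[
  t_j:=\min\bigl(1/j,\ \tfrac12\rho(s_j,S\setminus\{s_j\})\bigr)>0 .
\]
The balls $O(s_j,t_j)$ are pairwise disjoint. They form a locally finite family,
because $t_j\to0$ and $S$ has no accumulation point.

Choose a positive integer $Q$ with $R/Q\le c\beta/(2m)$. The sets
\[
  E_l:=\bigcup_{j=1}^\infty
  \Bigl\{x:\ \frac{l\,t_j}{Q+2}<\rho(x,s_j)<\frac{(l+1)t_j}{Q+2}\Bigr\},
  \qquad l=1,\dots,Q,
\]
are pairwise disjoint, so for each $N$ one of them is visited in at most $N/Q$ of
the first $N$ rounds. We can therefore fix $l$ such that
\begin{equation}\label{eq:goodN}
  |A_N\cap S|\ge cN\quad\text{and}\quad|\{n\le N:x_n\in E_l\}|\le N/Q
\end{equation}
for infinitely many $N$. Call $\{x:\rho(x,s_j)\le l\,t_j/(Q+2)\}$ the $j$th
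\emph{core}. Let $\phi_j:\X\to[0,1]$ be a continuous function that equals $1$ on
this core and $0$ where $\rho(x,s_j)\ge(l+1)t_j/(Q+2)$.

Reality plays as follows. In the first round $n$ in which $x_n$ lies in the $j$th
core, she uses \eqref{eq:hit} to choose $i(j)$ with
$\ell'(p_n,y^{i(j)})\ge\beta/m$. She outputs $y^{i(j)}$ in this round and at
every later visit to that core. Outside the cores she outputs $y^1$. Every core
is visited at some time, so all $i(j)$ are defined. Put
\[
  D(x):=\sum_j\phi_j(x)\,\delta_{\gamma^{i(j)}}
  +\Bigl(1-\sum_j\phi_j(x)\Bigr)\delta_{\gamma^1}.
\]
By disjointness and local finiteness, $D$ is a continuous randomized rule. Almost
surely, $\ell(d_n,y_n)=0$ when $x_n\notin E_l$, and $\ell(d_n,y_n)\le R$ in every
round.

If $N$ satisfies \eqref{eq:goodN}, at least $cN$ cores are visited in the first
$N$ rounds, and so $\sum_{n\le N}\ell'(p_n,y_n)\ge c\beta N/m$. The random
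variables $\ell'(g_n,y_n)$ are independent and uniformly bounded. By the strong
law of large numbers, almost surely along these $N$,
\[
  \sum_{n=1}^N\bigl(\ell(g_n,y_n)-\ell(d_n,y_n)\bigr)
  \ge\frac{c\beta N}{m}-o(N)-\frac{RN}{Q}
  \ge\frac{c\beta N}{2m}-o(N).
\]
Thus \eqref{eq:rand} fails with probability one.

In the deterministic case take $p_n:=\delta_{\gamma_n}$, and replace each
$\delta_{\gamma^i}$ by $\gamma^i$ in the definition of $D$. The result is a
continuous rule with values in $H$, and the same count shows that \eqref{eq:det}
fails. \qed

\subsection*{Proof of Proposition \ref{prop:power}}

The first assertion is Theorem~\ref{thm:tight} with
$u(\gamma)=2^{q-1}\|\gamma\|^q$ and $v(y)=2^{q-1}\|y\|^q$, since \eqref{eq:EI}
implies $v$-tightness.

If \eqref{eq:EI} fails, there is $c>0$ with $\Av(b_n^q\,\II\{b_n>R\})>c$ for all
$R$. Put $N_0:=1$. For $j\ge1$, let $N_j$ be the least $N>2N_{j-1}$ such that
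\[
  \sum_{2N_{j-1}<n\le N}b_n^q\,\II\{b_n^q>2^j\}\ge cN .
\]
Let $T_j:=\{n:2N_{j-1}<n\le N_j,\ b_n^q>2^j\}$ and $T:=\bigcup_jT_j$. The
minimality of $N_j$ gives $|T_j\cap[1,N]|\le c2^{-j}N+1$ for every $N$, and all
elements of $T_j$ exceed $2^j$. Hence, for every $J$,
\[
  |T\cap[1,N]|\le N_J+c2^{-J}N+\log_2N ,
\]
and so $T$ has density zero.

Since $\X$ is not compact, it contains distinct points $s_0,s_1,\dots$ that form
a closed discrete set. Put $x_n:=s_n$ for $n\in T$ and $x_n:=s_0$ otherwise. Then
$|A_N|=o(N)$, so the data are sublinearly compact. Fix a unit vector $w$. Reality
outputs $y_n=\pm b_nw$, choosing the sign so that $\|y_n-\gamma_n\|\ge b_n$. By
Tietze's theorem there is a continuous rule with $D(s_0)=0$ and $D(s_n)=y_n$ for
$n\in T$. Predictor loses at least as much as $D$ in every round, and at least
$b_n^q$ more when $n\in T$. After $N_j$ rounds he is behind by at least $cN_j$.
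\qed

\section{The role of local compactness}\label{sec:type}

\subsection*{Proof of Theorem \ref{thm:type}: (a) implies (b)}

As in \cite{vovk-psd}, local compactness lets Predictor enclose the observations
in a compact set after finitely many attempts. Here is a direct construction. Let
$t(y)>0$ be the supremum of those $t\in(0,1]$ for which the closed ball of radius
$t$ about $y$ is compact. The function $t(\cdot)$ is $1$-Lipschitz. Start with
$K=\emptyset$ and, whenever $y_n\notin K$, add to $K$ the closed ball of radius
$t(y_n)/2$ about $y_n$. If the observations are precompact, then
$t_0:=\inf_nt(y_n)>0$, and the centers of the added balls are more than $t_0/2$
apart. So there are finitely many of them, and $K$ eventually equals a compact
set $B$ containing all the observations.

Let $G_k$ consist of $\gamma_0$ and all $g\in\Gamma^*$ such that
$|\lambda(g,\cdot)|\le k$ on the set $K$ as it stands at the start of block $k$.
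For precompact observations this admission rule has two properties:
\begin{enumerate}
\item[(P1)] every $g\in\Gamma^*$ belongs to $G_k$ for all large $k$;
\item[(P2)] $|\lambda|\le k$ on $G_k\times B$ for all large $k$.
\end{enumerate}
By these properties, Lemma~\ref{lem:master}, and convexity, the deterministic
version of the master algorithm satisfies
\begin{equation}\label{eq:allexperts}
  \Av\bigl(\lambda(\gamma_n,y_n)-\lambda(e_n,y_n)\bigr)\le0
  \quad\text{for every expert.}
\end{equation}

Now let the data be precompact, and fix a continuous rule $D$ and $\epsilon>0$.
The sets $D^{-1}(V_g)$, $g\in\Gamma^*$, with $V_g$ as in \eqref{eq:V}, form an
open cover of $\X$. We saw in the proof of Proposition~\ref{prop:equiv} that the
data balls contained in members of an open cover themselves cover the closure of
the data. By compactness, finitely many of them suffice. Let $I$ list these
balls, let $F$ consist of $\gamma_0$ and the corresponding points $g$, and take a
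positive integer $M\ge\max_{F\times B}|\lambda|$.

The data visit only finitely many cells of the expert $(I,F,M)$. For each of
these cells there is $g\in F$ whose loss is within $\epsilon$ of that of $D$ at
every visit. By \eqref{eq:hedge},
$\Av(\lambda(e_n,y_n)-\lambda(D(x_n),y_n))\le\epsilon$. Together with
\eqref{eq:allexperts}, this proves \eqref{eq:det}. \qed

\begin{remark}
Local compactness was used only to obtain (P1) and (P2). If
$|\lambda(\gamma,y)|\le u(\gamma)+v(y)$ with $u$ and $v$ continuous, then the
rule \eqref{eq:Gu} has both properties for any metric $\Y$, with $B$ the closure
of the observations. Hence there is a universally consistent algorithm for the
loss $\|y-\gamma\|^q$, $q\ge1$, in every separable Banach space.
\end{remark}

\subsection*{Proof of Theorem \ref{thm:type}: (b) implies (a)}

Suppose that $y^*\in\Y$ has no compact neighborhood. For each $k\ge1$, the closed
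ball of radius $1/k$ about $y^*$ contains an infinite closed discrete set. By
Tietze's theorem there is a continuous $h_k:\Y\to[0,\infty)$ that vanishes at
$y^*$ and is unbounded on this ball. Let $\X$ be a single point, let
$\Gamma:=[0,\infty)$, and put
\[
  \lambda(\gamma,y):=e^{-\gamma}+\sum_{k=1}^\infty(\gamma-k)^+h_k(y).
\]
Only finitely many terms are non-zero when $\gamma$ is bounded, so $\lambda$ is
continuous. It is also positive and convex in $\gamma$.

Reality keeps a counter $k$, initially equal to $1$. If $\gamma_n\le k$, she
outputs $y^*$. If $\gamma_n>k$, she outputs a point $y_n$ with
$\rho(y_n,y^*)\le1/k$ and $\lambda(\gamma_n,y_n)\ge2n$, and then increases $k$ by
one. Whatever Predictor does, $y_n\to y^*$, so the observations are precompact.

If the counter increases infinitely often, Predictor's total loss is at least
$2N$ for infinitely many $N$, while the constant rule $0$ has total loss $N$. If
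the counter stops at $k$, then eventually $y_n=y^*$ and $\gamma_n\le k$. From
then on the constant rule $k+1$ gains at least $e^{-k}-e^{-k-1}$ on Predictor in
every round. In either case \eqref{eq:det} fails. \qed

\section{Conclusion}

For compact-type losses of the prediction and the observation, the data
sequences that allow competition with all continuous rules are now known in every
metric space. Three questions remain.

\subsection*{Other loss functions}

Theorem~\ref{thm:type} concerns precompact data only. When the loss is not
compact-type, a finite set of predictions may not be enough for the one-point
cells, and we do not know the exact condition on the data. The dichotomy found in
\cite{bj} for measurable rules suggests that it will depend on the loss.

\subsection*{Non-metrizable data spaces}

Sublinear compactness makes sense in any topological space. The algorithm uses
the metric to produce, on-line, a countable base for the closure of the data. The
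Stone--\v{C}ech example shows that some restriction is necessary, and it would be
interesting to describe the spaces for which Theorem~\ref{thm:main} holds.

\subsection*{Loss bounds and probability forecasts}

Our results are asymptotic, and they do not sharpen the finite-horizon bounds of
\cite{vovk-psd}. Our algorithms also depend on the loss function. Is there a
single probability forecasting strategy from whose forecasts a competitive
algorithm can be derived for every compact-type loss, on all sublinearly compact
data?

\end{document}
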